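# Exact Worst-Case 2-Norm Condition Numbers for Low Rank Corrections of Positive Definite Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fasano and Roma estimated the 2-norm condition number $\kappa(MA)$, where $A$ is symmetric indefinite and $M\succ0$ is built from $h$ steps of a Krylov subspace method. Their preconditioners differ from a given matrix $M_0\succ0$ by a term with at most $h$ positive and $h$ negative eigenvalues. We determine exactly the best guarantee over all positive definite corrections of this kind, for matrices of order $n\ge 2h+2$. Given the singular values of $M_0A$, it is the geometric mean of the $h+1$ largest divided by that of the $h+1$ smallest. Given only $\kappa(M_0)\le K$, the $k\le h$ extreme singular values at each end can be removed up to an explicit Zolotarev factor. For $n\ge2(h+k)$ this factor is optimal, even when $M_0$ is a perfect preconditioner of a matrix which differs from $A$ in rank $k$. The upper bounds come from a convex program which uses the whole of $A$. The lower bounds hold however the correction is computed.

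**Keywords:** Preconditioners, indefinite linear systems, low rank corrections, singular values, Zolotarev functions.

## 1 Introduction

This paper concerns the limits of a condition number estimate of Fasano and Roma [9]. Let $A$ be symmetric and indefinite. From $h$ steps of a Krylov subspace method, two parameters $a,\delta$ and a scaling matrix $D$, they build a positive definite preconditioner $M_h^\sharp(a,\delta,D)$. Their Proposition 3.2 gives

$$\kappa(M_h^\sharp(a,\delta,D)A)\le \xi_h\,\kappa(N)^2\,\kappa(A), \tag{1.1}$$

where $\xi_h\ge1$ and the matrix $N$ depends on $D$. They also propose the preconditioners for sequences of slowly changing systems.

In (1.1), $\kappa$ is a ratio of *singular values*. It bounds the ratio of the extreme eigenvalue moduli, and it measures how well the preconditioned residual reflects the Euclidean error. See [8] for the distinction between the two ratios.

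The right-hand side of (1.1) is never below $\kappa(A)$. We ask what could be guaranteed, for a given $D$, by any choice of the parameters or any redesign with a correction of the same size. Set $M_0=DD^T$. Let $\kappa_h^*(M_0,A)$ be the infimum of $\kappa(MA)$ over all $M\succ0$ such that $M-M_0$ has at most $h$ positive and at most $h$ negative eigenvalues. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $M_0A$, with $n\ge2h+2$. We prove that

$$\kappa_h^*(M_0,A)\le\left(\frac{\sigma_1\cdots\sigma_{h+1}}{\sigma_{n-h}\cdots\sigma_n}\right)^{1/(h+1)}, \tag{1.2}$$

and that this is the exact worst case for *every* list of singular values. For instance, a single outlier $s$ can in general only be reduced to $s^{1/(h+1)}$, although an unsymmetric correction of rank one would remove it.

If $\kappa(M_0)\le K$ and $1\le k\le h$, we also prove that

$$\kappa_h^*(M_0,A)\le\omega_{\lfloor h/k\rfloor}(K)^2\,\frac{\sigma_{k+1}}{\sigma_{n-k}}, \tag{1.3}$$

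where $\omega_j(K)$ comes from Zolotarev's approximation of the sign function. For $n\ge2(h+k)$ this factor is optimal. The extremal examples are pairs of indefinite matrices $A_1,A_2$ which differ in rank $k$, with $M_0=|A_1|^{-1}$ and $A=A_2$. After such a change, whose norm is not restricted, restoring $\kappa(MA_2)\le2$ takes $h=\Theta(k\log K)$ in the worst case, for $K\ge2$.

Later work on the class $M_h^\sharp$ includes a further upper estimate [10] and results on eigenvalue clustering [2]. For the eigenvalue ratio, good low rank corrections act on the extreme eigenvectors of $M_0^{1/2}AM_0^{1/2}$; see [6, 13] for the positive definite case. That argument does not apply to $\kappa(MA)$, which changes under congruence.

The closest work to (1.3) concerns low rank updates of matrix functions [3, 4, 16]. From it we take the idea of controlling the rank through a rational approximation. In [3, 16] it gives upper bounds on absolute errors, which depend on the size of the update. Bourin's inequality [7, Corollary 2.6] is the lowest order case of our Lemma 3.1. To our knowledge, neither (1.2) nor (1.3) was known. The main step is Proposition 3.2, which turns bounds on outlying eigenvalues into corrections that control singular values, with no loss.

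Section 2 defines the class of corrections and collects some tools. Section 3 proves the upper bounds, Section 4 constructs the matching examples, and Section 5 concludes.

All matrices are real. We write $\sigma_i(C)$ for the singular values of $C$ and $\lambda_i(C)$ for its eigenvalues, when they are real, both in nonincreasing order. The spectrum is $\Lambda[C]$, and $\kappa(C)$ is the ratio of the extreme singular values. For symmetric $C$ we set $|C|=(C^2)^{1/2}$, and $n_+(C)$, $n_-(C)$ count its positive and negative eigenvalues. The symbols $\succ,\succeq$ refer to the positive semidefinite order.

## 2 The class of corrected preconditioners

**Assumption 2.1** *The matrix $A\in\mathbb R^{n\times n}$ is symmetric and nonsingular, $M_0\succ0$, and $h\ge1$ is an integer with $n\ge2h+2$. We write $P=|A|$ and $\sigma_i=\sigma_i(M_0A)$.*

Since $P^{-1}A$ is orthogonal, $MA$ and $MP$ have the same singular values for every $M$. We define

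$$\mathcal C_h(M_0)=\{M\succ0:\ n_+(M-M_0)\le h,\ n_-(M-M_0)\le h\},$$

$$\kappa_h^*(M_0,A)=\inf_{M\in\mathcal C_h(M_0)}\kappa(MA).$$

We use the following standard facts. The counts $n_\pm$ are subadditive and invariant under congruence, and $C\preceq C'$ implies $n_+(C)\le n_+(C')$. If the quadratic form of $C$ vanishes on a subspace of codimension $k$, then $n_\pm(C)\le k$. For $X,Y\succ0$ and $t>0$, simultaneous diagonalization by congruence gives

$$n_\pm(X^{-1}-Y^{-1})=n_\mp(X-Y),\qquad \#\{i:\lambda_i(XY)>t\}=n_+(X-tY^{-1}). \tag{2.1}$$

We now recall the preconditioners of [9]. Let $(R_h\mid u)\in\mathbb R^{n\times(h+1)}$ have orthonormal columns, generated by the Krylov subspace method. Let $T_h=R_h^TAR_h$ be nonsingular, and let $e_h$ be the last column of $I_h$. Then

$$M_h^\sharp(a,\delta,D)=D(I-R_hR_h^T-uu^T)D^T+(R_h\mid Du)\begin{pmatrix}\delta^2|T_h|&ae_h\\ ae_h^T&1\end{pmatrix}^{-1}(R_h\mid Du)^T. \tag{2.2}$$

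We call this matrix *admissible* if it is positive definite and $|a|<|\delta|(e_h^T|T_h|^{-1}e_h)^{-1/2}$. This is the setting of (1.1).

**Lemma 2.1** *If $D$ is nonsingular, every admissible $M_h^\sharp(a,\delta,D)$ belongs to $\mathcal C_h(DD^T)$.*

**Proof:** The condition on $a$ says that $C=\delta^2|T_h|-a^2e_he_h^T\succ0$. Block inversion in (2.2) gives

$$M_h^\sharp(a,\delta,D)-DD^T=(R_h-aDue_h^T)\,C^{-1}(R_h-aDue_h^T)^T-(DR_h)(DR_h)^T.$$

This is a difference of two positive semidefinite matrices of rank at most $h$. □

The class $\mathcal C_h(M_0)$ also contains the positive definite limited memory preconditioners [13] and L-BFGS matrices built on $M_0$ with $h$ directions. Their quadratic forms agree with that of $M_0$ on the orthogonal complement of those directions.

Both of our lower bounds use the next observation.

**Lemma 2.2** *Under Assumption 2.1, $\kappa_h^*(M_0,A)\ge\lambda_{h+1}(M_0P)/\lambda_{n-h}(M_0P)$.*

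**Proof:** Let $M\in\mathcal C_h(M_0)$. Apply Weyl's inequalities to $P^{1/2}MP^{1/2}$ and $P^{1/2}M_0P^{1/2}$, whose difference has $n_\pm\le h$. We obtain

$$\sigma_1(MP)\ge\lambda_1(MP)\ge\lambda_{h+1}(M_0P),\qquad \sigma_n(MP)\le\lambda_n(MP)\le\lambda_{n-h}(M_0P).\quad\square$$

Finally, let $K>1$ and $j\ge1$. Let $\varepsilon_j$ be the error of the best uniform rational approximation of type $(2j-1,2j)$ to $\operatorname{sign}(x)$ on $[-K,-1]\cup[1,K]$. We set

$$\omega_j(K)=\frac{1+\varepsilon_j}{1-\varepsilon_j}>1.$$

**Theorem 2.3 (Zolotarev)** *Let $\omega=\omega_j(K)$. There is a function*

$$r(y)=\sum_{i=1}^j\frac{w_i}{y+d_i},\qquad w_i,d_i>0,$$

*and there are points $1=x_0<x_1<\dots<x_{2j}=K$, such that $Z(x)=x\,r(x^2)$ has the following properties:*

*a) $1/\omega\le Z(x)\le1$ on $[1,K]$;*

*b) $Z(x_i)=1/\omega$ for even $i$, and $Z(x_i)=1$ for odd $i$;*

*c) $0<Z(x)\le1$ for all $x>0$.*

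**Proof:** Let $Z$ be the best approximant divided by $1+\varepsilon_j$. By [1, Chapter 9] or [11, Section 3.1], it satisfies a) and b), and it has the form

$$Z(x)=c\,x\,\frac{\prod_{i=1}^{j-1}(x^2+c_{2i})}{\prod_{i=1}^{j}(x^2+c_{2i-1})},\qquad c>0,\quad 0<c_1<\dots<c_{2j-1}.$$

The zeros and poles of $r$ interlace, so its residues $w_i$ are positive.

The numerator of $Z'$ has degree $2j-1$ in $x^2$. Hence $x_1,\dots,x_{2j-1}$ are the only positive critical points. Since $Z$ vanishes at $0$ and at infinity, c) follows from b). □

## 3 On the condition number of matrix $MA$

We begin with a technical lemma on products of positive definite matrices. For $j=1$ we have $\omega_1(K)=(1+K)/(2\sqrt K)$, and the lemma is due to Bourin [7].

**Lemma 3.1** *Let $X,Y\succ0$, with $\kappa(X)\le K$, where $K>1$. Suppose that $XY$ has at most $k$ singular values larger than $s>0$. Then, for every $j\ge1$, it has at most $jk$ eigenvalues larger than $\omega_j(K)\,s$.*

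**Proof:** Rescale $X$ and $Y$ so that $\Lambda[X^{-1}]\subset[1,K]$ and $s=1$. The hypothesis is $n_+(XY^2X-I)\le k$, that is, $n_+(Y^2-X^{-2})\le k$.

Take $r$ and $\omega$ from Theorem 2.3. By (2.1), each matrix $(X^{-2}+d_iI)^{-1}-(Y^2+d_iI)^{-1}$ has at most $k$ positive eigenvalues. Therefore

$$n_+\big(r(X^{-2})-r(Y^2)\big)\le jk.$$

Properties a) and c) give $r(X^{-2})\succeq X/\omega$ and $r(Y^2)\preceq Y^{-1}$. Hence $n_+(X-\omega Y^{-1})\le jk$, and (2.1) gives the result. □

We now construct the preconditioner. Given $0<\alpha<\beta$, let $S$ solve

$$\max\left\{\Phi(S)=2\,tr\big((PSP)^{1/2}\big)-tr(M_0^{-1}S)\ :\ \alpha^2I\preceq S\preceq\beta^2I\right\}, \tag{3.1}$$

and set

$$M(\alpha,\beta)=P^{-1}(PSP)^{1/2}P^{-1}\succ0. \tag{3.2}$$

A maximizer exists by compactness. The function $tr((PSP)^{1/2})$ is the fidelity of $P^2$ and $S$, which is concave in $S$, and (3.2) is the corresponding optimal transport map [5].

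Problem (3.1) has no rank constraint. The bound on the rank will follow from its complementarity conditions, an idea suggested by the linear theory in [12, 15].

**Proposition 3.2** *Let Assumption 2.1 hold, let $0<\alpha<\beta$, and let $M=M(\alpha,\beta)$. Set $m_+=n_-(M-M_0)$ and $m_-=n_+(M-M_0)$. Then:*

*a) all singular values of $MA$ lie in $[\alpha,\beta]$;*

*b) if $m_+>0$, there are $X_+,Y_+\succ0$ of order $m_+$, with $\kappa(X_+)\le\kappa(M_0)$, such that*

$$\lambda_i(X_+Y_+)>\beta,\qquad \sigma_i(X_+Y_+)\le\sigma_i,\qquad 1\le i\le m_+;$$

*c) if $m_->0$, there are $X_-,Y_-\succ0$ of order $m_-$, with $\kappa(X_-)\le\kappa(M_0)$, such that*

$$\lambda_i(X_-Y_-)>1/\alpha,\qquad \sigma_i(X_-Y_-)\le1/\sigma_{n+1-i},\qquad 1\le i\le m_-.$$

**Proof:** Put $B=MP$ and $B_0=M_0P$. By (3.2), $BB^T=MP^2M=S$, which proves a).

The gradient of $\Phi$ at $S$ is

$$\Omega=P(PSP)^{-1/2}P-M_0^{-1}=M^{-1}-M_0^{-1}.$$

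By (2.1), $n_\pm(\Omega)=m_\pm$. Write the spectral decomposition of $\Omega$ as

$$\Omega=\Omega_+-\Omega_-,\qquad \Omega_\pm=V_\pm\Delta_\pm V_\pm^T,$$

where $\Delta_\pm\succ0$ has order $m_\pm$ and $(V_+\mid V_-)$ has orthonormal columns.

The feasible set of (3.1) is convex, so $tr(\Omega(S'-S))\le0$ for every feasible $S'$. The choice $S'=\alpha^2I+(\beta^2-\alpha^2)V_+V_+^T$ gives

$$tr\big(\Omega_+(\beta^2I-S)\big)+tr\big(\Omega_-(S-\alpha^2I)\big)\le0.$$

Each term is the trace of a product of two positive semidefinite matrices. Thus both products vanish, and

$$SV_+=\beta^2V_+,\qquad SV_-=\alpha^2V_-.$$

It follows that $W_+=B^TV_+/\beta$ and $W_-=B^TV_-/\alpha$ have orthonormal columns, and that

$$BW_+=\beta V_+,\qquad W_-^TB^{-1}=V_-^T/\alpha. \tag{3.3}$$

To prove b), note that $B_0=M_0M^{-1}B=(I+M_0\Omega)B$. Set

$$X_+=V_+^TM_0V_+,\qquad Y_+=\beta(X_+^{-1}+\Delta_+).$$

From (3.3) and $\Omega V_+=V_+\Delta_+$ we get

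$$V_+^TB_0W_+=\beta(I+X_+\Delta_+)=X_+Y_+.$$

The eigenvalues of $X_+\Delta_+$ are positive, so those of $X_+Y_+$ exceed $\beta$. Since $V_+$ and $W_+$ have orthonormal columns, $\sigma_i(X_+Y_+)\le\sigma_i(B_0)=\sigma_i$ and $\kappa(X_+)\le\kappa(M_0)$.

To prove c), note that $B_0^{-1}=B^{-1}MM_0^{-1}=B^{-1}(I-M\Omega)$. Set

$$G=V_-^TMV_-,\qquad X_-=G^{-1}+\Delta_-,\qquad Y_-=G/\alpha.$$

From (3.3) and $\Omega V_-=-V_-\Delta_-$ we get

$$W_-^TB_0^{-1}V_-=\alpha^{-1}(I+G\Delta_-)=(X_-Y_-)^T.$$

The inequalities for the eigenvalues and singular values follow as before.

It remains to bound $\kappa(X_-)$. For every $y$ we have $y^TG^{-1}y=\min\{x^TM^{-1}x:V_-^Tx=y\}$. On this affine set $x^T\Omega_-x=y^T\Delta_-y$. Since $M^{-1}+\Omega_-=M_0^{-1}+\Omega_+$, we obtain

$$y^TX_-y=\min\{x^T(M_0^{-1}+\Omega_+)x\ :\ V_-^Tx=y\}.$$

Every feasible $x$ has $\|x\|\ge\|y\|$, so the minimum is at least $\lambda_n(M_0^{-1})\|y\|^2$. The point $x=V_-y$ is feasible and satisfies $\Omega_+x=0$, so the minimum is at most $\lambda_1(M_0^{-1})\|y\|^2$. Hence $\kappa(X_-)\le\kappa(M_0)$. □

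The two upper bounds correspond to two choices of $\alpha$ and $\beta$. Define the geometric means

$$g_+=(\sigma_1\cdots\sigma_{h+1})^{1/(h+1)},\qquad g_-=(\sigma_{n-h}\cdots\sigma_n)^{1/(h+1)}. \tag{3.4}$$

**Theorem 3.3** *Let Assumption 2.1 hold.*

*a) There is $M\in\mathcal C_h(M_0)$ with $\kappa(MA)\le g_+/g_-$.*

*b) Let $K>1$ with $\kappa(M_0)\le K$, let $1\le k\le h$, and let $j=\lfloor h/k\rfloor$. There is $M\in\mathcal C_h(M_0)$ with*

$$\kappa(MA)\le\omega_j(K)^2\,\frac{\sigma_{k+1}}{\sigma_{n-k}}.$$

**Proof:** a) We have $g_+\ge\sigma_{h+1}\ge\sigma_{n-h}\ge g_-$. If $g_+=g_-$, all the $\sigma_i$ coincide and we take $M=M_0$.

Otherwise take $M=M(g_-,g_+)$, so that $\kappa(MA)\le g_+/g_-$. If $m_+>0$, Proposition 3.2 b) gives

$$g_+^{\,m_+}<\det(X_+Y_+)\le\sigma_1\cdots\sigma_{m_+}.$$

The mean $(\sigma_1\cdots\sigma_m)^{1/m}$ is nonincreasing in $m$ and equals $g_+$ at $m=h+1$. Hence $m_+\le h$. The same argument with Proposition 3.2 c) gives $m_-\le h$.

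b) Let $\omega=\omega_j(K)$, $\beta=\omega\sigma_{k+1}$ and $\alpha=\sigma_{n-k}/\omega$. Then $\alpha<\beta$, and we take $M=M(\alpha,\beta)$.

If $m_+>0$, the matrix $X_+Y_+$ has at most $k$ singular values larger than $\sigma_{k+1}$, while all its $m_+$ eigenvalues exceed $\omega\sigma_{k+1}$. Lemma 3.1 gives $m_+\le jk\le h$. Applying the lemma to $X_-Y_-$, with $s=1/\sigma_{n-k}$, gives $m_-\le h$. □

**Remark 3.1** The bound in a) never exceeds $\kappa(M_0A)$, and it has no separate dependence on $\kappa(A)$ or $\kappa(M_0)$. The bound in b) does not depend on the size of the $2k$ outliers. However, (3.1) requires the whole matrix $A$. We do not claim that these bounds can be reached from $h$ Krylov steps, or within the subclass (2.2).

## 4 Extremal examples

We use two families of examples. The first shows that Theorem 3.3 a) is exact for every list of singular values.

It relies on Horn's theorem [14], in its real form. Let $s_1\ge\dots\ge s_p>0$ and $\mu_1\ge\dots\ge\mu_p>0$ satisfy $\mu_1\cdots\mu_i\le s_1\cdots s_i$ for all $i$, with equality at $i=p$. Then some real matrix has eigenvalues $\mu_i$ and singular values $s_i$.

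**Theorem 4.1** *Let $h\ge1$, $n\ge2h+2$ and $\sigma_1\ge\dots\ge\sigma_n>0$, and define $g_\pm$ by (3.4). Then*

$$\sup\ \kappa_h^*(M_0,A)=g_+/g_-,$$

*where the supremum is over all $M_0\succ0$ and symmetric $A$ such that $M_0A$ has these singular values. The value is the same if the number of negative eigenvalues of $A$ is prescribed.*

**Proof:** The upper bound is Theorem 3.3 a).

For the lower bound let $p=h+1$. We first find a real diagonalizable matrix $B_+$, with singular values $\sigma_1,\dots,\sigma_p$, whose eigenvalues are positive and arbitrarily close to $g_+$. If $\sigma_1=\sigma_p$, take $B_+=g_+I_p$. Otherwise $\sigma_1\cdots\sigma_i>g_+^i$ for $1\le i<p$. Horn's theorem then applies to any distinct $\mu_1>\dots>\mu_p$ which have product $g_+^p$ and are close enough to $g_+$. In the same way we obtain $B_-$ from $\sigma_{n-h},\dots,\sigma_n$, with eigenvalues close to $g_-$.

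The matrix

$$B=B_+\oplus diag(\sigma_{p+1},\dots,\sigma_{n-p})\oplus B_-$$

has the prescribed singular values. Moreover $B=F\Theta F^{-1}$, with $F$ real and $\Theta\succ0$ diagonal. Thus $B=M_0P$, where

$$M_0=FF^T\succ0,\qquad P=F^{-T}\Theta F^{-1}\succ0.$$

Obtain $A$ by changing the signs of as many eigenvalues of $P$ as prescribed. Then $|A|=P$, and Lemma 2.2 gives

$$\kappa_h^*(M_0,A)\ge\lambda_p(B_+)/\lambda_1(B_-).$$

This ratio is arbitrarily close to $g_+/g_-$. □

The second family concerns two consecutive systems of a sequence. For the first matrix $A_1$ we grant the absolute value preconditioner $M_0=|A_1|^{-1}$ of [17], for which $\kappa(M_0A_1)=1$. It is also what the construction of [9] returns after $n$ steps. The matrix then changes by a term of rank at most $k$.

**Theorem 4.2** *Let $K>1$, $1\le k\le h$, $j=\lfloor h/k\rfloor$ and $n\ge2(h+k)$. Then*

$$\sup\ \kappa_h^*(|A_1|^{-1},A_2)=\omega_j(K)^2,$$

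*where the supremum is over all symmetric nonsingular $A_1,A_2$ of order $n$ with $\kappa(A_1)\le K$ and $\operatorname{rank}(A_2-A_1)\le k$. In particular, the factor $\omega_j(K)^2$ in Theorem 3.3 b) cannot be reduced for these $n$.*

**Proof:** The matrix $|A_1|^{-1}A_2$ agrees with the orthogonal matrix $|A_1|^{-1}A_1$ on a subspace of codimension $k$. Hence $\sigma_{k+1}\le1\le\sigma_{n-k}$. Since $k+1\le n-k$, we have

$$\sigma_{k+1}=\dots=\sigma_{n-k}=1. \tag{4.1}$$

Theorem 3.3 b) now gives the upper bound.

For the lower bound we first construct a pair of order $2j+2$ which differs in rank one. Take $\omega$, $r$, $Z$ and the points $x_i$ from Theorem 2.3, and let $L>K$. Let $\theta_1<\dots<\theta_{2j+2}$ be the numbers

$$\pm x_0,\ \pm x_2,\ \dots,\ \pm x_{2j},$$

and let $\mu_1<\dots<\mu_{2j+2}$ be the numbers

$$\pm x_1,\ \pm x_3,\ \dots,\ \pm x_{2j-1},\quad 1/L,\quad L.$$

The two lists interlace: $\theta_1<\mu_1<\theta_2<\dots<\theta_{2j+2}<\mu_{2j+2}$. Therefore the classical formula

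$$v_i^2=-\frac{\prod_l(\theta_i-\mu_l)}{\prod_{l\ne i}(\theta_i-\theta_l)}>0$$

defines a real vector $v$. Set

$$A_1=diag(\theta_i),\qquad A_2=A_1+vv^T.$$

The monic polynomials $\det(zI-A_2)$ and $\prod_l(z-\mu_l)$ agree at every $\theta_i$. Thus $A_2$ has the eigenvalues $\mu_l$. Both matrices are indefinite, and $\kappa(A_1)=K$.

The quadratic form of $A_2^2-A_1^2$ vanishes on $v^\perp$. By (2.1), each matrix

$$E_i=(A_2^2+d_iI)^{-1}-(A_1^2+d_iI)^{-1}$$

has $n_\pm(E_i)\le1$. Let $q(y)=y\,r(y)$. Then both matrices

$$r(A_2^2)-r(A_1^2)=\sum_{i=1}^jw_iE_i,\qquad q(A_2^2)-q(A_1^2)=-\sum_{i=1}^jw_id_iE_i \tag{4.2}$$

have at most $j$ positive eigenvalues.

Write $P_1=|A_1|$ and $P_2=|A_2|$. By Theorem 2.3 b), $Z(P_1)=I/\omega$. Hence

$$r(A_1^2)=P_1^{-1}/\omega,\qquad q(A_1^2)=P_1/\omega. \tag{4.3}$$

On $\Lambda[P_2]$ the function $Z$ equals $1$, except possibly at $1/L$ and $L$, where it lies in $(0,1]$. Let $e$ and $f$ be unit eigenvectors of $A_2$ for $1/L$ and $L$ respectively. Then

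$$P_2^{-1}\preceq r(A_2^2)+L\,ee^T+I/L,\qquad P_2\preceq q(A_2^2)+L\,ff^T+I/L. \tag{4.4}$$

Put $\tau=1/\omega+K/L$. Since $I\preceq KP_1^{-1}$ and $I\preceq KP_1$, relations (4.3) and (4.4) give

$$P_2^{-1}-\tau P_1^{-1}\preceq r(A_2^2)-r(A_1^2)+L\,ee^T,$$

$$P_2-\tau P_1\preceq q(A_2^2)-q(A_1^2)+L\,ff^T.$$

By (4.2), each left-hand side has at most $j+1$ positive eigenvalues. The order is $2j+2$. So, by (2.1), $P_1^{-1}P_2$ has at least $j+1$ eigenvalues $\ge1/\tau$ and at least $j+1$ eigenvalues $\le\tau$.

Now take the direct sum of $k$ copies of this pair. Its order is $2k(j+1)\le2(h+k)$. Append the same identity block to both matrices to reach order $n$. The new pair differs in rank $k$, and still $\kappa(A_1)=K$. Since $k(j+1)\ge h+1$, Lemma 2.2 gives

$$\kappa_h^*(|A_1|^{-1},A_2)\ge\left(\frac1\omega+\frac KL\right)^{-2}. \tag{4.5}$$

Letting $L\to\infty$ proves the equality. The last assertion follows from (4.1). □

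Taking $D=M_0^{1/2}$ in the two families and using Lemma 2.1, we obtain limits on any improvement of (1.1).

**Corollary 4.3** *Let $\epsilon>0$ and $h\ge1$. In each case below there are an indefinite matrix $A$ and a nonsingular matrix $D$ such that the stated inequality holds for every admissible $M=M_{h'}^\sharp(a,\delta,D)$ with $h'\le h$, whatever the Krylov subspace method and its starting vector.*

*a) For $n\ge2h+2$: the matrix $DD^TA$ has any prescribed positive singular values, and $\kappa(MA)\ge g_+/g_--\epsilon$.*

*b) For $K>1$, $1\le k\le h$ and $n\ge2(h+k)$: we have $\kappa(D)^2=K$, the matrix $DD^TA$ has at least $n-2k$ singular values equal to $1$, and $\kappa(MA)\ge\omega_{\lfloor h/k\rfloor}(K)^2-\epsilon$.*

To show the size of these bounds, let $\varphi(t)=(1+t)/(2\sqrt t)$. The composition law for Zolotarev functions [11, Theorem 1] gives $\omega_1(K)=\varphi(K)$ and $\omega_{2j}(K)=\varphi(\omega_j(K))$ for $j=1,2,4,\dots$. Since $\sqrt t/2\le\varphi(t)\le\sqrt t$ for $t\ge1$, induction yields

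$$\tfrac1{16}(4K)^{1/j}\le\omega_j(K)^2\le K^{1/j},\qquad j=1,2,4,\dots$$

Moreover, $\omega_j(K)$ is nonincreasing in $j$. Hence, for $K\ge2$ and $n$ large, the least $h$ which guarantees $\kappa(MA_2)\le2$ in Theorem 4.2 is $\Theta(k\log K)$. Table 4.1 lists some values computed from the recursion.

**Table 4.1:** The worst-case optimal condition number $\omega_j(K)^2$ after a change of rank $k$, with $j=\lfloor h/k\rfloor$ (rounded values).

| | $j=1$ | $j=2$ | $j=4$ | $j=8$ | $j=16$ |
|---|---|---|---|---|---|
| $K=10^4$ | $2.5\cdot10^3$ | $13.0$ | $1.47$ | $1.009$ | $1.000$ |
| $K=10^{10}$ | $2.5\cdot10^9$ | $1.25\cdot10^4$ | $28.5$ | $1.88$ | $1.025$ |

**Remark 4.1** The change from $A_1$ to $A_2$ is small in rank, but not in norm. The limit $L\to\infty$ is needed only for the exact constant: by (4.5), the choice $L=K\omega$ already gives the lower bound $\omega^2/4$.

**Remark 4.2** Theorem 4.2 depends on indefiniteness. If $A_1,A_2\succ0$, then $M=A_2^{-1}$ belongs to $\mathcal C_k(A_1^{-1})$ and $\kappa(MA_2)=1$.

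It also depends on the use of singular values. Let $M_0=|A_1|^{-1}$ and $\hat A=M_0^{1/2}A_2M_0^{1/2}$. This matrix differs from an orthogonal one in rank at most $k$, so $n_\pm(|\hat A|-I)\le k$. Hence $M=M_0^{1/2}|\hat A|^{-1}M_0^{1/2}$ belongs to $\mathcal C_k(M_0)$, and $\Lambda[MA_2]\subseteq\{-1,+1\}$.

In [9], the theory uses the singular value ratio and the experiments use the ratio of eigenvalue moduli. In the setting of Theorem 4.2 with $h=k$, the second can always be reduced to $1$, while the worst-case optimum of the first is $(1+K)^2/(4K)$.

## 5 Conclusions

We have determined the exact worst-case 2-norm condition number attainable by a positive definite preconditioner which differs from a given one in $h$ positive and $h$ negative directions. It is a ratio of geometric means when the initial singular values are prescribed. It is a squared Zolotarev constant when an absolute value preconditioner is updated after a change of rank $k\le h$, for $n\ge2(h+k)$. The same convex program gives both upper bounds, and the lower bounds apply to every admissible preconditioner of Fasano and Roma with the given scaling.

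Our construction is dense. It remains open how closely its guarantees can be approached with few products by $A$ and $M_0$, in particular with only those available as a by-product of a Krylov subspace method.
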